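# Exemplars of Exemplars: A Simple Proof of the Single-Cluster Scaling Law of Hierarchical Affinity Propagation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a single cluster, hierarchical *Affinity Propagation* repeatedly replaces $M$ points by the one nearest to their center of mass. Zhang, Furtlehner, Perez, Germain-Renaud and Sebag (2009) found the limit law of the output, at fixed depth and as $M\to\infty$, for spherically symmetric data with finite variance and a finite positive density at the center. The rescaled law depends on the depth only in dimension two. Their derivation relies on an integral equation with a Bessel kernel and on an independence approximation. This paper proves the result with neither. A counting identity reduces each level to the probability that a given point is selected, and the only integral left to evaluate is a convolution of two Gaussians.

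## Categories and Subject Descriptors

G.3 [Probability and Statistics]: Distribution functions; I.5.3 [Pattern Recognition]: Clustering

## General Terms

Theory

## Keywords

Affinity Propagation, Medoids, Limit Laws

## 1. INTRODUCTION

Exemplar-based clustering summarizes a dataset by some of its own items. Affinity Propagation (AP), due to Frey and Dueck [3], finds such items at a cost quadratic in the size of the dataset. Its hierarchical variant HI-AP [8] lowers this cost by clustering small blocks, then blocks of their exemplars, and so on. One then needs to know how much precision the successive selections lose.

Zhang et al. [8, Proposition 2.2] answer this question for one spherical cluster. The rescaled squared norm of the exemplar follows a gamma law in dimension $d=1$ and a Weibull law for $d>2$, whatever the depth. For $d=2$ it follows an exponential law whose mean doubles with each further level.

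Their proof, presented as schematic, neglects the dependence between the center of mass and the points around it. It then treats a radial integral equation through an integration by parts, the asymptotics of modified Bessel functions, and a Laplace transform of these functions. Furtlehner, Sebag and Zhang [4, Appendix A] use the same kernel. For the neglected dependence they refer to a finite-size expansion, stated for $d>2$.

The proof given here rests on two observations. Firstly, the law of the exemplar is exactly the intensity of the points, weighted by the probability $q(y)$ that a point placed at $y$ is selected. Secondly, this identity holds at every scale. One estimate of $q$ therefore controls the mass near the origin, which the next level needs, and for $d\ge2$ it also gives the limit law.

Section 2 recalls the model and states the result. Section 3 proves it by induction on the depth and compares the argument with earlier work. Section 4 discusses its scope. An estimate specific to $d=1$ is proved in the appendix.

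## 2. DISTORTION OF HIERARCHICAL AP

This section sets out the model of [8] and its scaling law.

### 2.1 The Single-Cluster Model

The *exemplar* of $M$ points of $\mathbb R^d$ is the one minimizing the sum of squared distances to the others, that is, the one nearest to their center of mass. Ties are broken uniformly at random. Let $Y_0$ be a data item, and let $Y_{h+1}$ be the exemplar of $M$ independent copies of $Y_h$. Thus $Y_h$ is the output of HI-AP on $M^h$ items.

As in [8], the law of $Y_0$ is spherically symmetric (symmetric, if $d=1$), a property inherited by every $Y_h$. It is further assumed that

$$\sigma=\mathbb E|Y_0|^2\qquad\text{and}\qquad \alpha=\lim_{r\to0}\frac{\mathbb P(|Y_0|\le r)}{r^d}$$

exist and are finite. With $F^{(h)}(x)=\mathbb P(|Y_h|^2>x)$, the second definition is equivalent to $\alpha=-\lim_{x\to0}x^{-d/2}\log F^{(0)}(x)$, the form used in [8].

### 2.2 The Scaling Law

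**PROPOSITION 2.1.** *Let $Y_0$ be spherically symmetric with $\sigma<\infty$ and $0<\alpha<\infty$, and let $\gamma=\min(1,2/d)$. For every fixed $h\ge1$ and $x>0$,*

$$\lim_{M\to\infty}F^{(h)}\Big(\frac{x}{M^{h\gamma}}\Big)=
\begin{cases}
\Gamma\big(\tfrac12,\tfrac{x}{2\sigma}\big)\big/\Gamma\big(\tfrac12\big) & d=1,\\[2pt]
\exp(-\beta^{(h)}x) & d=2,\\[2pt]
\exp(-\alpha x^{d/2}) & d>2,
\end{cases}$$

*where*

$$\beta^{(1)}=\frac{\alpha}{1+\alpha\sigma},\qquad \beta^{(h+1)}=\frac{\beta^{(h)}}2 .$$

*Moreover, $M^{h\gamma}\,\mathbb E|Y_h|^2$ converges to the mean of the limit law.*

For $d=1$ the limit is the law of the square of an $\mathcal N(0,\sigma)$ variable. The factor 2 in its scale is absent from [8] and present in [4, Proposition 3.2].

Nothing is lost by taking $\alpha>0$. If $\alpha=0$ and $d\ge2$, the formulas for $F^{(h)}$ hold trivially, because $Y_h$ is one of $M^h$ items:

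$$\mathbb P(|Y_h|\le rM^{-h/d})\le M^h\,\mathbb P(|Y_0|\le rM^{-h/d})\to0 .$$

If $\alpha=0$ and $d=1$, the formula can fail, as it does for data uniform on $1\le|y|\le2$.

## 3. ANALYZING HI-AP WITH SELECTION PROBABILITIES

This section proves Proposition 2.1. Limits are taken as $M\to\infty$, and estimates hold for $M$ large enough. The positive constants $c,C$ do not depend on $M$, and $u\asymp v$ means $cv\le u\le Cv$. The closed ball of radius $r$ about the origin is $B_r$, and $\Rightarrow$ denotes convergence in law.

### 3.1 One Level of the Hierarchy

Set $a=M^{\gamma/2}$, $X=a^hY_h$ and $Z=a^{h+1}Y_{h+1}$. The induction hypothesis has two parts.

**(A)** $X$ converges in law to a limit that is not identically zero, and $|X|^2$ is uniformly integrable in $M$. In particular, $\mathbb E|X|^2$ tends to the second moment $\sigma_h>0$ of the limit.

**(B)** If $d\ge2$, then $\mathbb P(|X|\le r)/r^d$ tends to some $\alpha_h\in(0,\infty)$ as $M\to\infty$ and $r\to0$ jointly. If $d=1$, then for each bounded interval $I$ of positive length, $\mathbb P(X\in rI)\asymp r$ uniformly in $0<r\le M^{-1/2}$.

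Both hold for $h=0$, with $\sigma_0=\sigma$ and $\alpha_0=\alpha$. For $d=1$, symmetry gives $\mathbb P(Y_0\in rI)\sim\alpha r|I|/2$. Assuming (A) and (B) for $X$, let us establish them for $Z$ and identify its limit.

Take independent copies $X_1,\dots,X_M$ of $X$. Then $Z$ is distributed as the exemplar of the points $p_i=aX_i$. Let $m$ be their center of mass and $\lambda=M\,\mathbb P(p_1\in\cdot\,)$ their intensity.

Let $q(y)$ be the probability that the fixed point $y$ is selected among $p_1,\dots,p_{M-1},y$. The first $M-1$ points are called its *rivals*. Summing over the $M$ possible indices of the exemplar gives

$$\boxed{\ \mathbb P(Z\in dy)=q(y)\,\lambda(dy).\ }\tag{1}$$

By (A) and symmetry, Lindeberg's central limit theorem applies to $M^{-1/2}\sum X_i$. Hence

$$m\Rightarrow G,\qquad \mathbb E|m|^2\to\mathbb E|G|^2,\tag{2}$$

where $G$ is centered Gaussian with covariance $(\sigma_h/d)\,\mathrm{Id}$ if $d\le2$, and $G=0$ if $d>2$.

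**PROPOSITION 3.1.** *Under (A) and (B), $|Z|^2$ is uniformly integrable.*

PROOF. The triangle inequality gives $|Z|\le\min_i|p_i|+2|m|$, and $|m|^2$ is uniformly integrable by (2).

By (B), $\lambda(B_t)\ge c\min(t^d,M)$ if $d\ge2$, and $\lambda(B_1)\ge c\sqrt M$ if $d=1$. In both cases $\lambda(B_t)\ge c\min(t,\sqrt M)$ for $t\ge1$. Now $\mathbb P(|p_1|>t)$ is at most $e^{-\lambda(B_t)/M}$, and also at most $CM/t^2$ by Chebyshev's inequality. Using the latter bound on two of the $M$ points when $t>\sqrt M$,

$$\mathbb P\big(\min_i|p_i|>t\big)\le
\begin{cases}e^{-ct}&1\le t\le\sqrt M,\\ e^{-c\sqrt M/2}\,(CM/t^2)^2&t>\sqrt M.\end{cases}$$

This is $O(t^{-4})$ uniformly in $M$, which suffices. $\square$

### 3.2 Dimension Two and Above

Here $a^d=M$, so (B) gives $\lambda(B_r)\sim\alpha_hr^d$ uniformly for bounded $r>0$. Since $\lambda$ is spherically symmetric, averaging test functions over spheres shows that $\lambda$ converges vaguely to $\alpha_h\,\mathrm{vol}$. Here vol is Lebesgue measure normalized by $\mathrm{vol}(B_1)=1$.

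**PROPOSITION 3.2.** *If $d\ge2$, then under (A) and (B), uniformly on bounded sets,*

$$q(y)\longrightarrow g(y)=\mathbb E\,e^{-\alpha_h|y-G|^d}.$$

PROOF. As $g$ is continuous, it suffices to show that $q(y)\to g(y_*)$ whenever $y=y_M\to y_*$. Let $m_y$ be the center of mass of $y$ and its rivals, and let $D(z)$ be the distance from $z$ to the nearest rival. The point $y$ wins if $D(m_y)>|y-m_y|$ and loses if $D(m_y)<|y-m_y|$.

Fix $z,t\in\mathbb R^d$ and $r>0$, and put $\varphi=\mathbb E\,e^{it\cdot p_1/M}$. By independence of the rivals,

$$\mathbb E\big[e^{it\cdot m_y};\,D(z)>r\big]=e^{it\cdot y/M}\Big(\varphi-\frac1M\int_{z+B_r}e^{it\cdot p/M}\lambda(dp)\Big)^{M-1}.$$

The integral tends to $\alpha_hr^d$, while $\varphi\to1$ and $\varphi^M\to\mathbb E\,e^{it\cdot G}$ by (2). The right side thus tends to $e^{-\alpha_hr^d}\,\mathbb E\,e^{it\cdot G}$. By Lévy's continuity theorem,

$$(m_y,D(z))\Rightarrow(G,W),$$

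where $W$ is independent of $G$ and $\mathbb P(W>r)=e^{-\alpha_hr^d}$.

To replace $z$ by $m_y$, tile $\mathbb R^d$ with cubes of diameter $\varepsilon$, one of them centered at the origin. Let $[m_y]$ be the center of the cube containing $m_y$. The limit above does not depend on $z$, and $m_y$ is tight. Summing over the cubes therefore gives $(m_y,D([m_y]))\Rightarrow(G,W)$. Since $|D(m_y)-D([m_y])|\le\varepsilon$ and $\varepsilon$ is arbitrary, $(m_y,D(m_y))\Rightarrow(G,W)$.

As $W$ has no atom, $q(y)\to\mathbb P(W>|y_*-G|)=g(y_*)$. $\square$

The function $g$ is explicit. For $d>2$, one has $G=0$. For $d=2$, $(\alpha_h/\pi)g$ is the convolution of two isotropic Gaussian densities with second moments $1/\alpha_h$ and $\sigma_h$, and these moments add. In both cases

$$g(y)=\frac{\alpha_{h+1}}{\alpha_h}\,e^{-\alpha_{h+1}|y|^d},\qquad\text{where}\quad
\frac1{\alpha_{h+1}}=\begin{cases}1/\alpha_h+\sigma_h&d=2,\\ 1/\alpha_h&d>2.\end{cases}\tag{3}$$

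Now integrate (1) over $B_r$. For fixed $r$,

$$\mathbb P(|Z|\le r)\to\alpha_h\int_{B_r}g\;d\mathrm{vol}=1-e^{-\alpha_{h+1}r^d}.\tag{4}$$

Together with symmetry and Proposition 3.1, this gives (A) for $Z$. For $r\to0$,

$$\mathbb P(|Z|\le r)\sim g(0)\,\lambda(B_r)\sim\alpha_{h+1}r^d,$$

which is (B) for $Z$. The induction is complete.

For $d>2$, (3) gives $\alpha_h=\alpha$ at every level. For $d=2$, it gives $\alpha_1=\alpha/(1+\alpha\sigma)$. For $h\ge1$, the planar law (4) at level $h$ has second moment $\sigma_h=1/\alpha_h$, so (3) becomes $\alpha_{h+1}=\alpha_h/2$. With $\beta^{(h)}=\alpha_h$, Proposition 2.1 follows for $d\ge2$.

### 3.3 Dimension One

Here $a=\sqrt M$, so for each bounded interval $I$ of positive length, (B) gives

$$\lambda(rI)\asymp r\sqrt M\qquad(0<r\le1).\tag{5}$$

Such an interval contains no $p_i$ with probability at most $e^{-\lambda(I)}\to0$. Since $m$ is tight, covering a large interval with finitely many short ones shows that $Z-m\to0$ in probability. Hence $Z\Rightarrow\mathcal N(0,\sigma_h)$. With Proposition 3.1, this gives (A) for $Z$, and $\sigma_{h+1}=\sigma_h$.

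Part (B) requires only the order of magnitude of $q$, which is established in the appendix.

**PROPOSITION 3.3.** *If $d=1$, then under (A) and (B), for each $K>0$, $q(y)\asymp M^{-1/2}$ uniformly in $|y|\le KM^{-1/2}$.*

By (1) and (5), $\mathbb P(Z\in rI)\asymp M^{-1/2}\lambda(rI)\asymp r$ for $0<r\le M^{-1/2}$. This is (B) for $Z$, and the proof of Proposition 2.1 is complete. $\square$

### 3.4 Discussion

The statement is due to [8], as is its interpretation as a competition between the fluctuations of the center of mass and the spacing of the points. The planar update $\alpha\mapsto\alpha/(1+\alpha\sigma)$ also appears there. What changes here is the derivation: the radial integral equation and the Bessel calculations of [8, 4] are replaced by (1) and (3).

The full proof takes more space than the sketch in [8], because it also establishes what that sketch assumes. Propositions 3.1–3.3 account for the dependence between the center of mass and its neighbors, and for the fact that the law at level $h$ itself varies with $M$. Convergence in law at one level says nothing about the shrinking neighborhood of the origin from which the next exemplar is drawn. Identity (1) supplies this information without a local limit theorem.

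The tools are classical. Identity (1) is a fixed-sample form of the Campbell–Mecke formula for point processes. Restricting a characteristic function to the event that a region is empty adapts the device of Chow and Teugels [1] for sums and maxima. The appendix uses the Kolmogorov–Rogozin inequality [6, 2] and a standard Cauchy–Schwarz collision bound.

The analogous hierarchy of medians on the line is the remedian of Rousseeuw and Bassett [7]. There, each further level multiplies the limiting variance by $\pi/2$ (see [5]).

## 4. DISCUSSION AND PERSPECTIVES

Under the assumptions of Proposition 2.1, with $N=M^h$ items and fixed $h\ge1$,

$$N^{\gamma}\,\mathbb E|Y_h|^2\longrightarrow
\begin{cases}\sigma&d=1,\\ 2^{h-1}(\sigma+1/\alpha)&d=2,\\ \Gamma(1+2/d)\,\alpha^{-2/d}&d>2.\end{cases}$$

The selection probability explains the factor 2. In the plane, after the first level, $|G|$ and $W$ are independent and identically distributed. A point at the true center therefore wins its block with limiting probability $\mathbb P(W>|G|)=1/2$. For $d>2$ it wins with probability tending to one.

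Like the result of [8], the proof concerns one spherical cluster at fixed depth. It gives no rate of convergence. Depths growing with $M$, and data made of several clusters, are natural directions for further work.

## APPENDIX

### A. PROOF OF PROPOSITION 3.3

Dilate the line by $\sqrt M$. The candidate becomes $u=y\sqrt M\in[-K,K]$, its rivals become $MX_1,\dots,MX_{M-1}$, and the center of mass becomes

$$T=X_1+\dots+X_{M-1}+u/M .$$

Hypothesis (B) now reads

$$\mathbb P(MX\in tI)\asymp t/M\qquad(0<t\le\sqrt M).\tag{6}$$

The rivals near the origin are thus spaced at distances of order one, whereas $T$ is spread over a length of order $\sqrt M$.

**Lower bound.** Put $\ell=2+2\sqrt{\sigma_h}$. Let $E$ be the event that no rival lies in $[-K-2\ell,\,K+2\ell]$. By (6), $\mathbb P(E)\ge(1-C/M)^{M-1}\ge c$. If $E$ holds and $|T|\le\ell$, then $u$ wins, since it is within $K+\ell$ of $T$ and no rival is.

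Condition on $E$. The $X_i$ remain independent, identically distributed and symmetric, with variance at most $2\sigma_h$ for large $M$. Their sum has the law of $U-U'+\xi$, with three independent terms: $U$ and $U'$ are each sums of $\lfloor(M-1)/2\rfloor$ of the variables, and $\xi$ is the leftover variable, or zero.

By Chebyshev's inequality, each of the events $|\xi|\le2\sqrt{\sigma_h}$ and $|U|\le\sqrt{2\sigma_hM}$ has probability at least $1/2$. Cover the latter range with $k\le C\sqrt M$ disjoint unit intervals $J_j$. By the Cauchy–Schwarz inequality,

$$\mathbb P(|U-U'|\le1)\ge\sum_{j=1}^k\mathbb P(U\in J_j)^2\ge\frac1{4k}.$$

Since $|u|/M\le1$, it follows that $q(y)\ge\mathbb P(E)/(8k)\ge c/\sqrt M$.

**Upper bound.** The Kolmogorov–Rogozin inequality [6, 2] states the following. Suppose that a real random variable lies in every interval of length $b>0$ with probability at most $1-\delta$. Then the sum of $n$ independent copies lies in every such interval with probability at most $C_0/\sqrt{n\delta}$, where $C_0$ is an absolute constant.

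By (A) and symmetry, $\mathbb P(X>b)=\mathbb P(X<-b)\ge\delta$ for some fixed $b,\delta>0$. An interval of length $b$ misses one of these two tails, so the inequality applies to $X$ uniformly in large $M$.

Reveal the first $\lfloor M/2\rfloor$ rivals. Let $R$ be the least $t$ such that they meet both $(K,t]$ and $[-t,-K)$, with $R=\infty$ if there is none. If $|T|>R$, a rival lies strictly between $u$ and $T$, so $u$ loses.

Applying (6) with $I=(1/2,1]$, and using symmetry, gives $\mathbb P(R>t)\le2e^{-ct}$ for $2K\le t\le\sqrt M$. Hence $\mathbb E\min(R,\sqrt M)\le C$.

Given the revealed rivals, cover $[-R,R]$ with intervals of length $b$ and apply the Kolmogorov–Rogozin inequality to the unrevealed terms of $T$. When $R>\sqrt M$, use the trivial bound 1 instead. This yields

$$q(y)\le\mathbb P(|T|\le R)\le\frac{C\,\big(1+\mathbb E\min(R,\sqrt M)\big)}{\sqrt M}\le\frac{C'}{\sqrt M}.\qquad\square$$
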